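# Row Access Lower Bounds for Adaptive Kaczmarz Algorithms with Subquadratic Memory on Gaussian Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, exactly or nearly in order, how many rows must be read to solve a consistent Gaussian $m\times n$ system, $m\ge 2n$, to a sufficiently small error $\varepsilon$. The algorithm may choose rows adaptively, reread them and perform arbitrary computations, but keeps only $s$ bits between reads. Put $L=\log(1/\varepsilon)$ and assume $s+n\log m\le L^{-C_0L}n^2$, where $C_0$ is an absolute constant. We prove that $\Omega(nL)$ reads are necessary when $m=O(n)$, which matches the randomized Kaczmarz method, and that $\Omega(nL/\log L)$ reads are necessary for general $m$. In this range, this answers a question of Sharan, Sidford and Valiant on regression from read-only memory. If an all-knowing oracle selects blocks of a fixed size between $n^2/m$ and $n$ for free, the optimal number of reads is $\Theta(nL/\log(m/n))$.

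**Keywords.** Kaczmarz, greedy selection, count sketch, time-space lower bound

## 1. Introduction

We study consistent overdetermined linear systems

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$, $m\ge 2n$, and $b=Ax_\star$. The Kaczmarz method [1] reads one row at a time and sets

$$x_{k+1}=x_k+\frac{b_i-a_i^Tx_k}{\|a_i\|^2}a_i .$$

In 2009, Strohmer and Vershynin [2] showed that on a well-conditioned system, $O(n\log(1/\varepsilon))$ randomly chosen rows give accuracy $\varepsilon$. Much later work tries to choose better rows. Bai and Wu [3] used greedy sampling, and Niu and Zheng [4] used greedy blocks. Zhang and Li [5] first compressed the system by a count sketch. In 2023, Wang and Zhang [6] combined these devices in their CS-2GSK and BCSK algorithms and tested them on Gaussian systems. This raises the question of how much any such device can save while the memory stays well below $n^2$.

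The closest lower bounds restrict the access to the rows. In 2019, Sharan, Sidford and Valiant [7], building on Raz [8], considered Gaussian equations that are each seen once. For very small $\varepsilon$ and $n^2/4$ bits of memory, they proved that $\Omega(n\log\log(1/\varepsilon))$ equations are needed. A 2026 preprint of OpenAI [9] obtains $\Omega(n\log(1/\varepsilon))$ in this one-pass model, for every $\varepsilon\le 1/10$ and $O(n^2)$ bits. There are also bounds for parity learning with a constant number of passes in a fixed order [10], and for solvers that use only matrix-vector products [11].

None of these models contains an algorithm that decides which row to read again. Sharan, Sidford and Valiant [7, Section 1.1] asked for the tradeoff when $O(n)$ equations lie in read-only memory and each access is charged. They left open whether bounded memory causes any nontrivial loss there.

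In this paper, we allow arbitrary adaptive access. Let the system be Gaussian (Definition 2.1), and let the algorithm have $s$ bits of memory. With absolute constants $\varepsilon_0$ and $C_0$, assume

$$\varepsilon\le\varepsilon_0,\qquad L=\log(1/\varepsilon),\qquad s+n\log m\le L^{-C_0L}n^2 . \tag{2}$$

We prove two results on reaching error $\varepsilon$ with probability at least $1/2$.

- Every algorithm needs $\Omega(nL/\log\min\{m/n,L\})$ reads. Hence randomized Kaczmarz is optimal in order when $m=O(n)$, whereas $2n$ reads suffice without a memory limit.
- If blocks of a fixed size between $n^2/m$ and $n$ are selected for free by any rule, then $\Omega(nL/\log(m/n))$ reads are still needed. For large $m/n$, a greedy block method attains this bound.

Condition (2) holds for large $n$ whenever $\varepsilon\le\varepsilon_0$ is fixed, $s=o(n^2)$ and $\log m=o(n)$. For $s\le n^{1.99}$ and polynomial $m$, it allows $L$ up to a constant multiple of $\log n/\log\log n$. Our model is thus more general than that of [9], while our range of memory and accuracy is smaller.

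We cut the computation into windows and group rows by the windows that read them, as in lower bounds for branching programs [12, 13]. The usual next step is to fix most of the input. This fails here, because the fixed rows would already determine $x_\star$. Instead, we add noise to one group at a time. Either the probability of success does not fall much, or the few rows read together with that group locate $x_\star$. The second case yields an accurate solver with fewer stages, which permits an induction. High moments of random projections were used in [7] and are classical in geometric measure theory [14]. We need a local version that compares a projection with its smoothing.

Section 2 contains the analytic lemmas. Section 3 treats adaptive row selection, and Section 4 treats free block selection. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Logarithms are natural, $B(z,r)$ is a closed Euclidean ball, and $c,C,C_1,\dots$ are positive absolute constants.

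**Definition 2.1** The system (1) is *Gaussian* if $A$ has independent standard normal entries and $x_\star\sim\mathcal N(0,I_n/n)$ is independent of $A$.

Since $\|x_\star\|$ is close to $1$, absolute and relative errors are comparable. The following bounds are standard [15].

**Lemma 2.2** Let $G$ be a $p\times n$ standard Gaussian matrix and $v>0$. Each of the events $\|G\|_F>\sqrt{pn}+v$, $\|G\|_2>\sqrt p+\sqrt n+v$ and $\sigma_{\min}(G)<\sqrt p-\sqrt n-v$ has probability at most $e^{-v^2/2}$.

**Lemma 2.3** Let $\mu$ be a Gaussian measure on an affine subspace of dimension $n'\ge1$, with inverse covariance $\Lambda$ on that subspace. For all $z$ and $0<u\le w$,

$$\mu(B(z,u))\le (u/w)^{n'}e^{w^2\operatorname{tr}\Lambda/(2n')}\mu(B(z,2w)).$$

**Proof.** Assume the left side is positive, and let $x$ maximize the density on $B(z,u)$. By Jensen's inequality, the average density on $B(x,w)$ within the subspace is at least $e^{-w^2\operatorname{tr}\Lambda/(2n')}$ times the density at $x$. Compare volumes and use $B(x,w)\subset B(z,2w)$. □

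For the rest of this section, fix an integer $p\ge1$ and numbers

$$0<\theta\le 1/12,\qquad \eta>0,\qquad \lambda>0,\qquad 0<\beta\le\sqrt\theta\,\eta/2 .$$

Note that $(1-3\theta)^{-1}\le e^{4\theta}$. Let $\kappa$ be the uniform density on $[-\beta,\beta]^p$, and let $\kappa_v$ be its convolution with $\mathcal N(0,vI_p)$. For a $p\times n$ standard Gaussian matrix $G$, write $\langle F\rangle=\mathbb E\int_{\mathbb R^p}F(G,y)\,dy$. For a finite measure $\nu$ on $\mathbb R^n$, put

$$h_\nu(G,y)=\int\kappa(y-Gx)\,d\nu(x),\qquad h^\eta_\nu(G,y)=\int\kappa_{\eta^2}(y-Gx)\,d\nu(x).$$

Where $h_\nu>0$, the *posterior* is the probability measure $\kappa(y-Gx)\,d\nu(x)/h_\nu$.

**Lemma 2.4** Let $\ell\ge2$ be an integer, $r\ge\eta/\sqrt\theta$ and $r'=(1-3\theta)r$. Let $\nu$ have mass at most $1$ and be supported on $\{r'\le\|x\|\le r\}$. Call $(G,y)$ *spread* if a matrix $X=(x_1,\dots,x_\ell)$ of independent posterior samples satisfies $\det X^TX\ge (r')^{2\ell}$ with probability $\varpi(G,y)\ge2^{-\ell}$. Let $\mathcal E$ be the set of spread pairs with $h_\nu>4e^{15\theta p+\lambda}h_\nu^\eta$. Then

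$$\langle h_\nu1_{\mathcal E}\rangle\le e^{-\lambda(\ell-1)}.$$

**Proof.** We may assume that $\nu$ is a probability measure and that $\alpha=\langle h_\nu1_{\mathcal E}\rangle>0$. Put $\sigma^2=\eta^2/(2r^2)\le\theta/2$ and $\widetilde G=G+\sigma G'$, where $G'$ is an independent copy of $G$. Define

$$\bar h=\int\kappa_{\eta^2/2}(y-\widetilde Gx)\,d\nu(x),\qquad W=\mathbb E\Big[\prod_{j=1}^\ell\kappa(y-Gx_j)\,\Big|\,\widetilde G\Big].$$

With respect to the product of the law of $(G,\widetilde G)$, $dy$ and $\nu^{\otimes\ell}$, consider the densities

$$P=\frac{1_{\mathcal E}\,1\{\det X^TX\ge (r')^{2\ell}\}}{\alpha\,\varpi\,h_\nu^{\ell-1}}\prod_j\kappa(y-Gx_j),$$

$$P'=\frac{1\{W>0\}}{W\,\bar h^{\ell-1}}\prod_j\kappa(y-Gx_j)\,\kappa_{\eta^2/2}(y-\widetilde Gx_j).$$

The first has mass $1$. The second has mass at most $1$, as we see by integrating over $G$ given $\widetilde G$, then over $X$, and then over $y$. Nonnegativity of relative entropy gives

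$$0\le\log\frac1\alpha+\ell\log2+\mathbb E_P\Big[(\ell-1)\log\frac{\bar h}{h_\nu}+\log W-\sum_j\log\kappa_{\eta^2/2}(y-\widetilde Gx_j)\Big]. \tag{3}$$

Under $P$, the matrix $G'$ is still standard Gaussian and independent of $(G,y,X)$. We fix the latter variables and average each of the three terms over $G'$.

First, $\mathbb E_{G'}\bar h=\int\kappa_{v(x)}(y-Gx)\,d\nu(x)$, where $v(x)=\eta^2/2+\sigma^2\|x\|^2$ lies in $[(1-3\theta)^2\eta^2,\eta^2]$. Hence $\kappa_{v(x)}\le e^{4\theta p}\kappa_{\eta^2}$. On $\mathcal E$, Jensen's inequality gives

$$\mathbb E_{G'}\log(\bar h/h_\nu)\le-11\theta p-\lambda-\log4 .$$

Second, under the original Gaussian law, $G-\widetilde G/(1+\sigma^2)$ is independent of $\widetilde G$. Thus, for fixed $y$ and $X$, the quantity $W$ is a function of $\widetilde GX\in\mathbb R^{p\times\ell}$ with Lebesgue integral $(1+\sigma^2)^{p\ell}$. Given $(G,y,X)$, the matrix $\widetilde GX$ has differential entropy $\frac p2\log\det(2\pi e\sigma^2X^TX)$. By Gibbs' inequality,

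$$\mathbb E_{G'}\log W\le p\ell\log(1+\sigma^2)-\frac p2\log\det(2\pi e\sigma^2X^TX)\le\frac92\theta p\ell-\frac{p\ell}2\log(\pi e\eta^2).$$

Third, $y-Gx_j\in[-\beta,\beta]^p$. Applying Jensen's inequality to the convolution, we get

$$-\mathbb E_{G'}\log\kappa_{\eta^2/2}(y-\widetilde Gx_j)\le\frac p2\log(\pi\eta^2)+\frac{4p\beta^2+p\sigma^2r^2}{\eta^2}\le\frac p2\log(\pi e\eta^2)+\theta p .$$

Substituting these bounds into (3) and using $\ell\le2(\ell-1)$, we obtain $\log(1/\alpha)\ge\lambda(\ell-1)$. □

The next lemma says that a test of $p$ equations can strongly prefer clean data to noisy data only if the equations help to locate $x$, up to an extremely small additive error.

**Lemma 2.5** Let $\eta/\sqrt\theta\le\rho<R$, and let $N$ be the least integer with $(1-\theta)^NR\le\rho$. Let $\ell\ge2$ be an integer with $\ell\log(6/\theta)\le\lambda/N$. For a measurable function $\phi(G,y)$ with values in $[0,1]$, put

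$$f(x)=\langle\phi\,\kappa(y-Gx)\rangle,\qquad g(x)=\langle\phi\,\kappa_{\eta^2}(y-Gx)\rangle,\qquad K=8e^{15\theta p+2\lambda}.$$

For every measure $\nu$ on $B(0,R)$ of mass at most $1$, there is an estimator $\hat z(G,y)$ such that

$$\int(f-Kg)_+\,d\nu\le e^\lambda\int\big\langle\phi\,\kappa(y-Gx)\,1\{\|\hat z-x\|\le\rho\}\big\rangle\,d\nu(x)+\zeta, \tag{4}$$

where $\zeta=2N(3R/(\theta\rho))^ne^{-\lambda(\ell-2)}$. If $\phi$ and $\nu$ depend measurably on a parameter, so does $\hat z$.

**Proof.** After restricting $\nu$ to $\{f>Kg\}$, it suffices to bound $\int(f-Kg)\,d\nu=\langle\phi\,(h_\nu-Kh^\eta_\nu)\rangle$.

Let $\mathcal C$ be a $\theta\rho$-net of $B(0,R)$ that contains $0$ and has at most $(3R/(\theta\rho))^n$ points. Put

$$r_i=(1-\theta)^iR,\qquad M_i(G,y)=\max_{z\in\mathcal C}\int_{B(z,r_i)}\kappa(y-Gx)\,d\nu(x),$$

so that $M_0=h_\nu$. Let $\hat z$ be the first maximizer for $i=N$. This choice is measurable.

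For $z\in\mathcal C$ and $0\le i<N$, let $\nu_{z,i}$ be the restriction of $\nu$ to the shell $(1-3\theta)r_i\le\|x-z\|\le r_i$. Apply Lemma 2.4 to it after the translation $(x,y)\mapsto(x-z,y-Gz)$, and call the exceptional set $\mathcal E_{z,i}$. We claim that

$$h_\nu\le e^\lambda M_N+Kh_\nu^\eta+2e^\lambda\sum_{z,i}h_{\nu_{z,i}}1_{\mathcal E_{z,i}} . \tag{5}$$

This is clear if $M_N\ge e^{-\lambda}M_0$. Otherwise, take the first $i$ with $M_{i+1}<e^{-\lambda/N}M_i$, and let $z$ attain $M_i$. Then $M_i\ge e^{-\lambda}h_\nu$.

Let $F$ be a linear subspace of dimension less than $\ell$, and consider the points

$$x\in B(z,r_i)\cap B(0,R)\quad\text{with}\quad\operatorname{dist}(x-z,F)<(1-3\theta)r_i .$$

Using a $\theta r_i$-net of $F\cap B(0,r_i)$, we cover them by at most $(3/\theta)^\ell$ balls of radius $(1-2\theta)r_i$. Project the centers onto $B(0,R)$ and round them to $\mathcal C$. The balls of radius $r_{i+1}$ about the new centers still cover these points. Their mass under $\kappa(y-Gx)\,d\nu(x)$ is therefore at most $(3/\theta)^\ell M_{i+1}\le M_i/2$.

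Taking $F=\{0\}$ gives $M_i/2\le h_{\nu_{z,i}}\le M_i$, and hence $h_\nu\le2e^\lambda h_{\nu_{z,i}}$. For general $F$, it follows that a posterior sample for $\nu_{z,i}$ has distance at least $(1-3\theta)r_i$ from $z+F$ with probability at least $1/2$. Taking for $F$ the span of the previous centered samples, we see that $(G,y)$ is spread. So either $(G,y)\in\mathcal E_{z,i}$, or $h_{\nu_{z,i}}\le4e^{15\theta p+\lambda}h^\eta_\nu$. This proves (5).

Multiplying (5) by $\phi$, integrating and using Lemma 2.4 gives (4). □

## 3. Algorithms with adaptive row selection

The class of methods we consider is given in **Algorithm 1**. All maps in it are arbitrary measurable maps. They may depend on a random seed that is independent of the system and is not charged to the memory.

---

**Algorithm 1** A general row access algorithm

1. Input: read-only access to the rows $(a_i,b_i)$, and integers $T$, $s$.
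2. Output: $\hat x$, a function of the final state $\omega_T$.
3. Initialize: a state $\omega_0\in\{0,1\}^s$.
4. **for** $k=0,1,\dots,T-1$ **do**
   - (a) Choose $i_k$ as a function of $k$ and $\omega_k$.
   - (b) Read $(a_{i_k},b_{i_k})$ exactly.
   - (c) Set $\omega_{k+1}=F_k(\omega_k,a_{i_k},b_{i_k})\in\{0,1\}^s$.
5. **end for**.

---

This includes finite-precision implementations of cyclic, randomized, greedy, block and accelerated Kaczmarz methods, as well as Krylov methods. Rows used to evaluate residuals or to form sketches count as reads.

**Theorem 3.1** Let (1) be Gaussian with $m\ge2n$. Let $t\ge2$ be an integer, $L=\log(1/\varepsilon)\ge2$ and $q=\min\{t,\lceil m/n\rceil\}$. There is an absolute constant $C$ such that, if

$$(s+n\log m)L^2\le t^{-Ct}n^2, \tag{6}$$

then every instance of Algorithm 1 with $T\le tn$ satisfies

$$\mathbb P(\|\hat x-x_\star\|\le\varepsilon)\le q^{Ctn}\varepsilon^{n/8}.$$

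**Proof.** *Step 1: reductions.* Fix the seed. We may assume $m\le qn$. Indeed, if $m>tn$, answer each request for a new row by the next unused row, and store the table of labels. The rows are independent and identically distributed given $x_\star$, so the success probability is unchanged. The table takes $O(tn\log m)$ bits, which is absorbed by the choice of $C$.

Put $\theta=1/(12q)$. Add to each $b_i$ an independent uniform variable on $[-\beta,\beta]$, where $0<\beta\le\sqrt\theta\,\varepsilon/2$, and call the result the *base system*. It suffices to prove the bound for the base system, uniformly in $\beta$. Indeed, each $(a_i,b_i)$ has a density on $\mathbb R^{n+1}$, and there are finitely many maps $F_k(\omega,\cdot,\cdot)$, each with finitely many values. By continuity of translation in $L^1$, the probability that the perturbation changes the value of any such map on any row tends to zero with $\beta$.

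*Step 2: records and levels.* Put $J=8t$. A *window* consists of $\lfloor n/(4J)\rfloor$ consecutive steps, and a *stage* consists of $J$ windows. By (6), a stage has between $n/8$ and $n/4$ steps.

The *record* of a run lists all indices read and the state at the end of each window. The indicator $1_\pi$ of obtaining a record $\pi$ is a product of one indicator per window. That factor says that, starting from the recorded state, the algorithm requests the recorded rows and ends in the next recorded state. It depends only on the rows that $\pi$ lists for this window.

For $0\le j\le J$, a *procedure of level $j$* has two phases. It first runs $j$ stages of a deterministic algorithm with $s$ bits. Then, knowing the record, it adaptively reads at most $n/2$ rows with unlimited memory and outputs a point. Let $\Phi_j(u)$ be the supremum, over these procedures, of the probability of error at most $u$ on the base system. Put $\Phi_{-1}=0$. After padding with idle steps, our algorithm has level $J$.

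For $V\subset[m]$, let $\mathbb P_V$ be the law obtained by adding independent $\mathcal N(0,\eta^2)$ noise to the right-hand sides in $V$. The noise is drawn once for each row. For fixed noise values, the addition can be built into the procedure. Hence the bounds $\Phi_j$ also hold under every $\mathbb P_V$.

We shall prove, with $D=e^{20}q^2$, that

$$\Phi_j(u)\le D^n\Big[\Phi_{j-1}(4qw)+(u/w)^{n/4}\Phi_j(2w)+\varepsilon^n\Big]\quad\text{for }\varepsilon\le u\le w\le\frac1{4q}. \tag{7}$$

*Step 3: parameters.* Fix such $u,w$ and set

$$\eta=\sqrt q\,w,\qquad\rho=4qw,\qquad R=1/\varepsilon,\qquad Q=q(J^2+1)^J,$$

$$\lambda=\frac nQ,\qquad \ell=\Big\lfloor\frac{\lambda}{25qL\log(72q)}\Big\rfloor .$$

Here $Q\le t^{C_1t}$, and the integer $N$ of Lemma 2.5 is at most $25qL$. For large $C$, condition (6) gives

$$L\le n,\qquad\lambda\ge1,\qquad\ell\ge4,\qquad\lambda(\ell-2)\ge t^{-C_2t}n^2/L .$$

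In particular, Lemma 2.5 applies. There are at most $\mathcal M=m^{2tn}2^{J^2s}$ records, and

$$\log\big[2N(3R/(\theta\rho))^n\mathcal MQ\,\varepsilon^{-n}\big]\le C_3t^2L(s+n\log m).$$

Thus (6), with $C$ large enough, implies

$$\mathcal MQ\zeta\le\varepsilon^n. \tag{8}$$

Lemma 2.2 also gives $\mathbb P(\|x_\star\|>R)\le\varepsilon^n$.

*Step 4: cells.* Fix a procedure of level $j$. Call a row *heavy* in a record if it is read more than $J$ times. There are at most $n/4$ heavy rows.

For $U\subset[m]$ with $|U|\le3n/4$, let $\mathcal R_U$ be the set of records whose heavy rows lie in $U$. Let $\psi_{\pi,U}$ be the indicator that $\|x_\star\|\le R$ and that the second phase, started with record $\pi$, reads only rows of $U$ and has error at most $u$. It depends only on $x_\star$ and the rows in $U$. The probability of error at most $u$ is bounded by

$$\varepsilon^n+\sum_U\sum_{\pi\in\mathcal R_U}\mathbb E_\emptyset[1_\pi\psi_{\pi,U}], \tag{9}$$

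and there are at most $(eq)^n$ sets $U$.

Divide $[m]$ once and for all into $q$ groups of at most $n$ indices. Fix $U$ and $\pi\in\mathcal R_U$. Put two rows outside $U$ in the same *cell* if they belong to the same group and are read in exactly the same windows. Each such row occurs in at most $J$ of the at most $J^2$ windows, so there are at most $Q$ cells.

List the nonempty cells group by group as $Z_1,Z_2,\dots$, and put $V_0=\emptyset$ and $V_i=Z_1\cup\dots\cup Z_i$. Each $V_i$ consists of some initial groups with $U$ removed, together with a subset of the next group. Hence, for fixed $U$, at most $q2^n$ different sets occur as $V_i$, over all $\pi$ and $i$.

*Step 5: adding noise to one cell.* Write $Z=Z_i$, $V=V_{i-1}$, $p=|Z|$ and $K_i=8e^{15\theta p+2\lambda}$. If $Z$ is not read in $\pi$, adding noise to it does not change the expectation of $1_\pi\psi_{\pi,U}$.

Otherwise, let $\bar Z$ be the set of all rows in the windows that read $Z$. There are at most $J$ such windows, so $Z\subset\bar Z$ and $|\bar Z|\le n/4$. Write

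$$1_\pi\,1\{\|x_\star\|\le R\}=\phi\chi,$$

where $\phi$ is the product of the indicators of these windows. The factors $\chi$ and $\psi_{\pi,U}$ do not involve the rows in $Z$.

Given the rows in $\bar Z\setminus Z$, the factor $\phi$ is a function of the data $(G,y)$ of $Z$, and it defines $f,g$ as in Lemma 2.5. Since the rows are independent given $x_\star$,

$$\begin{aligned}\mathbb E_V[1_\pi\psi_{\pi,U}]-K_i\,\mathbb E_{V\cup Z}[1_\pi\psi_{\pi,U}]&=\mathbb E_V[\chi\psi_{\pi,U}\,(f-K_ig)(x_\star)]\\&\le\mathbb E_V[\chi\,(f-K_ig)_+(x_\star)].\end{aligned}$$

Apply Lemma 2.5 to the measure

$$\nu(\cdot)=\mathbb E_V\big[\chi\,1\{x_\star\in\cdot\}\ \big|\ \text{rows in }\bar Z\setminus Z\big].$$

We obtain an estimator $\hat z_{\pi,i}$ that depends only on the rows in $\bar Z$ and satisfies

$$\mathbb E_{V_{i-1}}[1_\pi\psi_{\pi,U}]\le K_i\,\mathbb E_{V_i}[1_\pi\psi_{\pi,U}]+e^\lambda\,\mathbb E_{V_{i-1}}\big[1_\pi1\{\|\hat z_{\pi,i}-x_\star\|\le\rho\}\big]+\zeta. \tag{10}$$

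Now fix a set $V$ and consider the following procedure of level $j-1$. It runs the first $j-1$ stages. In its second phase it simulates stage $j$, using at most $n/4$ reads, and so learns $\pi$. Suppose that $\pi\in\mathcal R_U$ and $V=V_{i-1}$ for a cell $Z_i$ that is read in $\pi$. This $i$ is unique. The procedure then reads the at most $n/4$ rows of $\bar Z_i$ and outputs $\hat z_{\pi,i}$. In all other cases it outputs $0$.

The last expectations in (10), summed over all $(\pi,i)$ with $V_{i-1}=V$, are bounded by the success probability of this procedure under $\mathbb P_V$. Their sum is therefore at most $\Phi_{j-1}(\rho)$.

Moreover, $\prod_iK_i\le e^{15\theta m+5\lambda Q}\le e^{7n}$. Iterating (10), summing over $\pi$ and using (8), we get

$$\sum_{\pi\in\mathcal R_U}\mathbb E_\emptyset[1_\pi\psi_{\pi,U}]\le e^{7n}\Big[\mathbb P_{[m]\setminus U}(\text{error}\le u)+e^\lambda q2^n\Phi_{j-1}(\rho)+\varepsilon^n\Big]. \tag{11}$$

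For $j=0$ no cell is read, so (11) holds in that case too.

*Step 6: the noisy system.* Under $\mathbb P_{[m]\setminus U}$, condition on $A$, the uniform perturbations and all observed right-hand sides. The output is then fixed. The solution is Gaussian on an affine subspace of dimension $n-|U|\ge n/4$, and its inverse covariance has trace at most $n^2+\|A\|_F^2/\eta^2$.

By Lemma 2.2, $\|A\|_F^2\le4qn^2$ except with probability $e^{-n^2}\le\varepsilon^n$. On this event the trace is at most $5n^2/w^2$. Lemma 2.3 gives

$$\mathbb P_{[m]\setminus U}(\text{error}\le u)\le e^{10n}(u/w)^{n/4}\Phi_j(2w)+\varepsilon^n .$$

Substituting this into (11) and (9) proves (7).

*Step 7: induction.* Put $H=2(3D)^8$ and $\Gamma=4qH(3D)^8$. We claim that

$$\Phi_j(u)\le(\Gamma^{j+1}u)^{n/8}\qquad(u\ge\varepsilon).$$

This is trivial for $u\ge1/\Gamma$. For smaller $u$, apply (7) with $w=Hu$. Use induction on $j$ and, for fixed $j$, on the number of multiplications by $2H$ needed to bring $u$ to at least $1/\Gamma$. After multiplication by $D^n$, each of the three terms in (7) is at most $3^{-n}(\Gamma^{j+1}u)^{n/8}$. The claim follows.

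Since $\Gamma\le q^{C_4}$, taking $j=J$ and $u=\varepsilon$ proves the theorem. □

**Corollary 3.2** Let (1) be Gaussian with $m\ge2n$, and assume (2). Every instance of Algorithm 1 that has error at most $\varepsilon$ with probability at least $1/2$ satisfies

$$T\ge\frac{c\,nL}{\log\min\{m/n,L\}} .$$

Kaczmarz's method with uniformly random rows achieves this accuracy and probability with $O(nL)$ reads and $O(n\log(n/\varepsilon))$ bits.

**Proof.** Put $M=\log\min\{m/n,L\}$ and $t=\lfloor c'L/M\rfloor$. For small $c'$ and $\varepsilon_0$ we have $2\le t\le L$ and $\log q\le2M$. Condition (2) implies (6) when $C_0$ is large. If $T\le tn$, Theorem 3.1 bounds the success probability by $e^{2Cc'nL}\varepsilon^{n/8}\le\varepsilon^{n/16}<1/2$.

For the upper bound, (2) implies that $n$ is large and $\log m\le n$. By Lemma 2.2, with probability $1-O(e^{-cn})$ we have $\sigma_{\min}^2(A)\ge cm$, $\max_i\|a_i\|^2\le9n$ and $\|x_\star\|\le2$. As in [2], each step then reduces the expected squared error by a factor $1-c/(9n)$, and Markov's inequality applies after $O(nL)$ steps. Projections are nonexpansive, so rounding errors accumulate at most additively. Hence $O(\log(n/\varepsilon))$ bits per coordinate suffice. □

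## 4. Algorithms with free block selection

Greedy methods are usually compared by iteration counts, which omit the cost of finding the large residuals. To cover this for block methods, we give Algorithm 1 a *block oracle* of size $p$. The oracle knows $A$, $b$, $x_\star$ and the whole history, and at each call it returns an unordered set of $p$ indices. A call is charged only the $p$ reads needed to read its block once. Other reads are allowed and are counted as before.

**Algorithm 2** is a greedy method of this type.

---

**Algorithm 2** A greedy averaged block Kaczmarz algorithm

1. Input: $A$, $b$, a number of iterations $k_{\max}$.
2. Output: $x_{k_{\max}}$.
3. Initialize: $x_0=0$ and $p=\lceil n/\log(m/n)\rceil$.
4. **for** $k=0,1,\dots,k_{\max}-1$ **do**
   - (a) Obtain from the oracle the set $\tau_k$ of the $p$ largest entries of $|b-Ax_k|$.
   - (b) Set $x_{k+1}=x_k+\dfrac1{25n}\displaystyle\sum_{i\in\tau_k}(b_i-a_i^Tx_k)a_i$.
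5. **end for**.

---

**Remark 4.1** A logarithmic gain from greedy selection on Gaussian matrices is known; see Haddock and Needell [16]. The new part of the next theorem is the lower bound.

**Theorem 4.2** Let (1) be Gaussian with $m\ge2n$, and assume (2). Suppose an algorithm with $s$ bits and a block oracle of size $p\in[n^2/m,n]$ has error at most $\varepsilon$ with probability at least $1/2$. Then

$$T\ge\frac{c\,nL}{\log(m/n)} .$$

This order is attained with $O(n\log(m/\varepsilon))$ bits. Algorithm 2 attains it when $m/n$ exceeds an absolute constant, and randomized Kaczmarz attains it otherwise.

**Proof.** The number of possible sequences of oracle answers is at most

$$\binom mp^{\lfloor T/p\rfloor}\le(em/p)^T\le(m/n)^{4T}.$$

For each fixed sequence, the method is an instance of Algorithm 1, after adding a counter for the calls.

Suppose $T\le cnL/\log(m/n)$, and put $t=\max\{2,\lceil T/n\rceil\}\le L$. If $T\le2n$, then $q^{tn}=4^n$. Otherwise $tn\le2T$ and $q\le(m/n)^2$. Theorem 3.1 and a union bound show that the success probability is at most

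$$4^{Cn}(m/n)^{(4C+4)T}\varepsilon^{n/8}.$$

This is less than $1/2$ for small $c$ and $\varepsilon_0$.

For the upper bound, Corollary 3.2 allows us to assume that $m/n$ is large. Let $p$ be as in Algorithm 2, and define the seminorm

$$|v|_A=\max_{|\tau|=p}\|A_\tau v\|.$$

Since $\log\binom mp\le4n$, Lemma 2.2 gives $\|A_\tau\|_2\le5\sqrt n$ for all such $\tau$, except with probability $e^{-n/2}$.

For a fixed unit vector $v$, the number of rows with $(a_i^Tv)^2\ge\frac12\log(m/n)$ is binomial with mean at least $\sqrt{mn}\ge2p$. By the Chernoff bound, $|v|_A\ge\sqrt{n/2}$ except with probability $e^{-\sqrt{mn}/8}$. Take a union bound over a $1/25$-net of the sphere with at most $75^n$ points. With probability $1-O(e^{-n/2})$, every unit vector $v$ then satisfies

$$|v|_A\ge\sqrt{n/2}-\sqrt n/5\ge\sqrt n/2 .$$

On this event,

$$\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-\frac{|x_k-x_\star|_A^2}{25n}\le0.99\,\|x_k-x_\star\|^2 .$$

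Thus $O(L)$ iterations suffice. The contraction holds at every point, so the iterates and partial sums may be rounded to $O(\log(n/\varepsilon))$ bits per coordinate. □

## 5. Examples

We illustrate the results with two uses of a count sketch. The constants in our proofs are large, so these examples concern large $n$ and do not predict the timings in [6].

**Example 5.1** A count sketch $\mathbf S\in\mathbb R^{d\times m}$ has one nonzero entry in each column, a random sign in a random position. Suppose (1) is Gaussian and $\mathbf S$ is independent of it. The rows of $\mathbf SA$ are signed sums over disjoint sets of rows of $A$. Given $\mathbf S$, its nonzero rows are therefore independent standard Gaussian vectors up to known scale factors.

Let $d\le50n$, as in the Gaussian experiments of [6], and let $(\mathbf SA,\mathbf Sb)$ be placed in read-only memory for free. After padding with unused rows, our results apply with $m=50n$. Under (2), every algorithm working on the sketched system needs $\Omega(nL)$ reads. This includes finite-precision versions of CS-2GSK and of BCSK with CGLS inner iterations. The bound persists if blocks of a fixed size between $n/50$ and $n$ are selected for free.

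**Example 5.2** Suppose instead that a sketch with $2n$ nonzero rows is copied into working memory. After row scaling, it is well conditioned with high probability by Lemma 2.2. Storing its entries to $O(\log(n/\varepsilon))$ bits and solving the resulting least squares problem gives error $\varepsilon$. This uses $2n$ reads and $O(n^2\log(n/\varepsilon))$ bits, so a restriction on memory is necessary.

## 6. Conclusion

On Gaussian systems with $2n\le m=O(n)$, and under condition (2), no adaptive use of the rows improves on randomized Kaczmarz by more than a constant factor in the number of reads. Under the same condition and for general $m\ge2n$, free selection of blocks of a fixed size between $n^2/m$ and $n$ saves at most a factor of order $\log(m/n)$, and this saving is attained.

Three questions remain open:

- For very tall systems without an oracle, our bounds differ by a factor of up to $\log\log(1/\varepsilon)$.
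- The bounds do not continue to grow for accuracies beyond the range (2).
- Theorem 4.2 does not cover free selection of single rows when $m<n^2$.
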